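# Rule Recovery by Sensitivity Testing: A Logarithmic Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Flipping one feature of an example and observing the label can reveal which features matter. We ask how many features must be flipped together to reveal how they interact, when the target is a disjunction of rules (a DNF formula). For methods that average such tests over the data, the answer is Θ(log N), where N bounds the number of features, the number of rules and the inverse error. With O(log N) flips, polynomially many non-adaptive averages determine an accurate DNF, under every product distribution and every locally smooth distribution. With r ≤ c log N flips, the cost is N^{Ω(log(log N/r))} under the uniform distribution and N^{Ω(log N/r)} under a biased product distribution. These lower bounds are unconditional, and we give conditional counterparts for arbitrary algorithms. The upper bound counts averages and their precision, not running time.

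## 1. Introduction

Understanding a nonlinear classifier requires knowing both which features it uses and how it combines them. *Recursive Feature Elimination by Sensitivity Testing* (Anonymous) addresses the first task. Its algorithm, RFEST, treats a trained model as a membership oracle, flips one feature in each example, and averages the effect. Its motivation, however, is the second task: finding the interactions hidden in the model. This paper asks whether sensitivity testing can accomplish that task, even with a perfect oracle.

The answer depends on the *radius* of the test, the number of features flipped at once. First, we give a test of logarithmic radius from which polynomially many averages recover any small DNF. It flips some features and checks whether flipping a few others restores a negative label. Second, we prove that sublogarithmic radius cannot suffice. Table 1 summarizes the bounds.

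**Table 1.** Cost of learning DNF from averaged tests of radius r. Here c and C are constants.

| RADIUS | UNIFORM | WORST PRODUCT DISTRIBUTION |
|---|---|---|
| constant | N^{Ω(log log N)} | N^{Θ(log N)} |
| r ≤ c log N | N^{Ω(log(log N/r))} | N^{Ω(log N/r)} |
| r ≥ C log N | N^{O(1)} | N^{O(1)} |

Genetic association studies illustrate why the last column matters, since many variants are rare. With strongly biased features, single flips can improve on using no flips only by a constant factor in the exponent.

## 2. Background

### 2.1. Sensitivity Tests and Local Queries

Let f: {0,1}ⁿ → {0,1}, and let D be a distribution with full support. Write x^B for x with the features in B flipped. Logarithms are base 2. For a conjunction T, let D(T) be the probability that T is satisfied. We call T an *implicant* if it implies f.

A *statistic of radius r* is a function φ(x,f) ∈ [0,1] that depends only on x and on the values of f within Hamming distance r of x. A query with tolerance τ returns any number within τ of E_{x∼D} φ(x,f). Radius 0 gives the statistical queries of Kearns (1998). With a perfect model, the accuracy-based score of RFEST has radius 1.

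A *statistical learner* has *cost* Q if it makes at most Q queries, each with tolerance at least 1/Q. Given that f is an s-term DNF, it must output a hypothesis of error at most ε with probability at least 2/3. Throughout, n, s, 1/ε ≤ N.

More generally, an *r-local learner* (Awasthi et al., 2013) sees individual examples and may request the label of any point within distance r of one of them. Following the same authors, D is *ρ-smooth* if one flip changes the probability of a point by a factor of at most ρ. Smooth distributions allow dependent features.

### 2.2. DNF, Parity, and Earlier Bounds

With unrestricted membership queries, Jackson (1997) learns DNF under the uniform distribution in polynomial time. Gheorghiu (2027) treats the agnostic problem. At radius 0, parities, the basic correlation immune functions, force cost N^{Ω(log N)} (Blum et al., 1994).

The closest earlier work is that of Awasthi et al. (2013). They learn DNF under the uniform distribution at radius O(log N), with cost and running time N^{O(log log N)}. Their lower bound concerns agnostic learning at constant radius. Bary-Weisberg et al. (2020) show that local queries do not help for DNF under arbitrary distributions, using distributions supported on exponentially sparse codes.

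We know of no earlier lower bound for learning noiseless DNF with local queries under a product distribution. We also know of no earlier polynomial bound on the cost at logarithmic radius.

Our lower bounds borrow from both papers the idea of using a code to make neighboring labels uninformative. The additional requirement here is that the code have inverse polynomial probability while its complement is a small DNF. The encoding for biased features follows Daniely and Vardi (2021). Our upper bound uses an induction over coordinates in the style of Talagrand (1995). Its use of random restrictions to select terms is related to Lovett et al. (2020).

## 3. Algorithms

### 3.1. Learning Without Flips

As a baseline, we recall a standard inclusion–exclusion argument (cf. Linial and Nisan, 1990). Let D be a known product distribution and let γ = ε/(3s).

If D(T) ≥ γ, the failure probabilities of the literals of T sum to some μ ≤ ln(1/γ). Inclusion–exclusion truncated below order d therefore determines D(T ∧ ¬f) within μ^d/d!. Taking d = O(log(1/γ)), all these quantities can be estimated within γ/2 at radius 0 and cost N^{O(log N)}.

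Among the conjunctions with D(T) ≥ γ and estimate at most γ/2, choose at most s whose union has the largest probability. The union has false positive mass at most sγ and probability at least D(f) − sγ. Its error is thus at most 3sγ = ε.

### 3.2. Flip-and-Repair Algorithm

A *template* is a string ξ ∈ {0,1,∗}ⁿ. Feature i is *free* if ξᵢ = ∗, and is a *conflict* for x if ξᵢ = 1 − xᵢ. We write ξ ⊇ T, and say that ξ contains T, if ξ fixes every literal of T to true.

Define φ_ξ(x,f) = 1 if the following holds, and 0 otherwise:

> For every set B of at most ℓ conflicts, there is a set R of at most 3ℓ free features such that f(x^{B∪R}) = 0.

This statistic has radius 4ℓ. If ξ contains an implicant close to x, flipping conflicts satisfies that implicant, and no repair is possible. Our main lemma is a converse. If T covers negative examples, the test passes noticeably often on templates containing T, whatever the function f. Each template therefore tests all the conjunctions it contains at once.

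Templates are drawn with independent coordinates. For a product distribution in which xᵢ has law (p₀,p₁), the law of ξᵢ is

$$a_i(b)=\frac{p_b^2}{1+2p_0p_1}\quad(b=0,1),\qquad a_i(*)=\frac{4p_0p_1}{1+2p_0p_1}. \tag{1}$$

Let ν(T) = Pr[ξ ⊇ T]. With κ = 4 and failure probability δ, set

$$\gamma=\frac{\varepsilon}{2s},\quad \lambda=\gamma^{\kappa+1},\quad \tau=\frac{\varepsilon\lambda}{10},\quad \ell=\Big\lceil\log\frac1{\tau\lambda}\Big\rceil,\quad m=\Big\lceil\frac{\ln(3^n/\delta)}{\tau\lambda}\Big\rceil. \tag{2}$$

**Algorithm 1** Flip-and-Repair

1. Draw m templates. For each, query φ_ξ with tolerance τ.
2. *Accept* a conjunction T if ν(T) ≥ λ and every drawn template containing T received an answer of at most 2τ.
3. Start with the empty DNF H. While some accepted T satisfies Pr[ξ ⊇ T and ξ contains no term of H] ≥ λ, add T to H.
4. Output H.

The probability in Step 3 is over a fresh template and needs no query.

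**Theorem 3.1.** *Let D be any known product distribution and f an s-term DNF. Algorithm 1 makes (s/ε)^{O(1)}(n + log(1/δ)) non-adaptive queries of radius O(log(s/ε)) and tolerance (ε/s)^{O(1)}. With probability at least 1 − δ, it outputs a DNF with (s/ε)^{O(1)} terms and error at most ε. The constants do not depend on D.*

Here and below ε ≤ 1/2. The Supplementary Material proves a more general theorem, which covers unknown smooth distributions and models that are not small DNFs.

## 4. Hardness Results

### 4.1. Target Functions

An *r-mask* for D is a set 𝒞 ⊆ {0,1}ⁿ with two properties:

- Its points are at pairwise distance greater than 2r.
- Any of its points can be mapped to any other by an isometry of the cube that preserves D.

For g: 𝒞 → {0,1}, let f_g equal g on 𝒞 and 1 elsewhere. A test of radius r sees at most one value of g. We construct masks for which f_g is a small DNF, D(𝒞) is inverse polynomial, and g ranges over superpolynomially many parities.

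Under the uniform distribution, with r ≥ 1, every feature of f_g has the same single-flip score, 2 Pr[f_g = 0].

### 4.2. Results for Statistical Learners

**Theorem 4.1.** *There is a constant c > 0 such that, for all large N and 1 ≤ r ≤ c log N, every statistical learner for DNF of radius r has cost at least*

*(a) N^{c log(log N/r)} under the uniform distribution;*

*(b) N^{c log N/r} under some distribution with independent, identically distributed features.*

*The learner may know D, choose its queries adaptively, and output any hypothesis.*

In particular, for every fixed α > 0, radius (log N)^{1−α} forces cost N^{Ω(log log N)} under the uniform distribution.

### 4.3. Results for Arbitrary Algorithms

We use the following assumption on Goldreich's generator, in the form given by Daniely and Vardi (2021).

**Local generator assumption.** For every constant d > 1, there are a constant k and a predicate P: {0,1}^k → {0,1} with the following property. Draw a uniform seed u ∈ {0,1}^q and q^d independent uniform k-tuples σ of distinct indices. Given the tuples, no polynomial-time algorithm distinguishes the labels P(u_{σ₁},…,u_{σ_k}) from independent fair bits with advantage greater than 1/3.

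**Theorem 4.2.**

*(a) Under this assumption, for every constant r, no polynomial-time r-local learner learns DNF under all product distributions.*

*(b) Suppose an r(N)-local learner learns DNF under the uniform distribution in time t(N), where 1 ≤ r(N) = o(log N). Put r = r(2^{5k}) and*

$$J=\Big\lfloor \frac{k}{2r\log(ek/(2r))}\Big\rfloor,\qquad n=Jk. \tag{3}$$

*Then the relevant features of any function of k out of n features can be found, from uniform random examples alone, in time 2^{O(k)} t(2^{5k}).*

In part (b), J tends to infinity. A polynomial t would therefore solve the junta problem for these parameters in time $\binom nk^{o(1)}$. We know of no such algorithm (cf. Mossel et al., 2004; Valiant, 2015).

## 5. Discussion & Conclusion

Single flips can rank features, but they cannot in general recover the rules that combine them at polynomial cost. For averaged sensitivity tests, the radius needed is Θ(log N). This holds for the uniform distribution, for the class of all product distributions, and for ρ-smooth distributions with ρ fixed.

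Two limitations remain. First, Algorithm 1 does not run in polynomial time. Evaluating one statistic by enumeration takes n^{O(log(s/ε))} oracle calls, and Steps 2 and 3 search over conjunctions. So we do not settle whether DNF is learnable in polynomial *time* at logarithmic radius. Our results show that a statistical learner cannot use a smaller order of radius, and that no statistical query lower bound can rule out this one. Second, the lower bounds use inverse polynomial ε, and we leave constant ε open.

## References

Anonymous. Recursive feature elimination by sensitivity testing. Manuscript submitted to ICML.

Awasthi, P., Feldman, V., and Kanade, V. Learning using local membership queries. *COLT*, 2013. arXiv:1211.0996.

Bary-Weisberg, G., Daniely, A., and Shalev-Shwartz, S. Distribution free learning with local queries. *ALT*, 2020. arXiv:1603.03714.

Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y., and Rudich, S. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*, 1994.

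Daniely, A. and Vardi, G. From local pseudorandom generators to hardness of learning. *COLT*, 2021.

Gheorghiu, A. Efficient agnostic learning of DNFs with queries. arXiv:2612.45248, 2027.

Jackson, J. An efficient membership-query algorithm for learning DNF with respect to the uniform distribution. *JCSS*, 55(3), 1997.

Kearns, M. Efficient noise-tolerant learning from statistical queries. *JACM*, 45(6), 1998.

Linial, N. and Nisan, N. Approximate inclusion-exclusion. *Combinatorica*, 10(4), 1990.

Lovett, S., Wu, K., and Zhang, J. Decision list compression by mild random restrictions. *STOC*, 2020.

Mossel, E., O'Donnell, R., and Servedio, R. Learning functions of k relevant variables. *JCSS*, 69(3), 2004.

Talagrand, M. Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS*, 81, 1995.

Valiant, G. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *JACM*, 62(2), 2015.

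# Supplementary Material

## S.1. Generalization of Theorem 3.1

For a ρ-smooth distribution, replace (1) and κ = 4 by

$$a_i(0)=a_i(1)=\frac1{4\rho+2},\qquad a_i(*)=\frac{4\rho}{4\rho+2},\qquad \kappa=\frac{\ln(4\rho+2)}{\ln(1+1/\rho)}.$$

The algorithm then needs to know only ρ.

**Theorem S.1.** *Let D be a product distribution or a ρ-smooth distribution, and let f be any Boolean function. With probability at least 1 − δ, Algorithm 1 outputs a DNF H with at most 1/λ terms such that*

$$D(H\wedge\neg f)\le\varepsilon/2,\qquad D(T\wedge\neg H)\le\gamma\ \text{ for every implicant }T\text{ of }f.$$

If f has s terms, the error is at most ε/2 + sγ = ε. Together with (2), this gives Theorem 3.1. It also gives the same bounds for smooth distributions, with constants depending on ρ.

Let dist(x,T) be the number of literals of T that x falsifies.

**Lemma S.2.** *In both cases the following hold.*

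*(i) If (p₀,p₁) is the law of xᵢ given any values of the other features, then aᵢ(∗)p_b ≥ 4aᵢ(b)p_{1−b} for b = 0, 1.*

*(ii) ν(T) ≥ D(T)^κ.*

*(iii) E_D 2^{dist(x,T)} ≤ 1/ν(T).*

*Proof.* For a product distribution, (i) holds with equality. Parts (ii) and (iii) factor over the literals of T. A literal of probability p is contained in ξ with probability a = p²/(1 + 2p(1−p)). Since 1 + 2p(1−p) ≤ 3 − 2p ≤ p^{−2}, we have a ≥ p⁴, which gives (ii). The literal contributes the factor 2 − p ≤ 1/p ≤ 1/a to (iii).

For a smooth distribution, (i) says ρp_b ≥ p_{1−b}, which is the definition. Each literal has conditional probability at most ρ/(1+ρ), so D(T) ≤ (1+1/ρ)^{−|T|}. Since ν(T) = (4ρ+2)^{−|T|}, this gives (ii). Part (iii) follows from dist(x,T) ≤ |T|. □

**Lemma S.3 (Repair).** *Let f be any Boolean function, T any conjunction, and ℓ ≥ 1. Draw x ∼ D and an independent template ξ. Then*

$$\mathbb E[\varphi_\xi(x,f)\mid \xi\supseteq T]\ \ge\ D(T\wedge\neg f)-2^{-\ell}.$$

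*Proof.* For F: {0,1}ⁿ → [0,1], define another function with values in [0,1] by

$$(P_iF)(x)=\begin{cases}\max\{F(x),\ F(x^{\{i\}})/2\}&\text{if }\xi_i=*,\\ F(x)&\text{if }\xi_i=x_i,\\ \min\{F(x),\ 4F(x^{\{i\}})\}&\text{if }\xi_i=1-x_i.\end{cases}$$

We first show that

$$\mathbb E_{\xi_i}\mathbb E_D\,P_iF\ \ge\ \mathbb E_D\,F. \tag{4}$$

Fix all features except i. Let (p₀,p₁) be the conditional law of xᵢ, and let F₀, F₁ be the two values of F. Choose b with F_b ≤ F_{1−b}, and put A = F_{1−b}.

If F_b ≥ A/4, then Pᵢ decreases neither value. Otherwise, a decrease occurs only when xᵢ = 1 − b and ξᵢ = b, so the expected loss is at most p_{1−b}aᵢ(b)A. When xᵢ = b and ξᵢ = ∗, the value rises from F_b to A/2, so the expected gain is at least p_b aᵢ(∗)A/4. By Lemma S.2(i), the gain covers the loss. This proves (4).

Now let F be the indicator of T ∧ ¬f. Obtain W by applying Pᵢ to F once for each feature i outside T, in a fixed order. Conditioning on ξ ⊇ T leaves these coordinates of ξ independent, with their original laws. Repeated use of (4) gives

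$$\mathbb E[W(x)\mid\xi\supseteq T]\ge D(T\wedge\neg f). \tag{5}$$

We claim that for every x and every set B of conflicts outside T, there is a set R of free features such that

$$W(x)\le 4^{|B|}\,2^{-|R|}\,F(x^{B\cup R}). \tag{6}$$

To see this, remove the operators from the outside in. Suppose the current expression is (PᵢW′)(y). Feature i has not yet been changed, so yᵢ = xᵢ.

- If i ∈ B, the expression is at most 4W′(y^{\{i\}}).
- If i is fixed by ξ and i ∉ B, it is at most W′(y).
- If i is free, it equals W′(y) or W′(y^{\{i\}})/2. In the latter case put i in R.

After all operators are removed, we have (6).

Suppose ξ ⊇ T and W(x) > 2^{−ℓ}. Taking B = ∅ in (6) shows that x satisfies T, because R avoids T. So all conflicts lie outside T. For any set B of at most ℓ conflicts, (6) now gives f(x^{B∪R}) = 0 and 2^{|R|} < 4^ℓ·2^ℓ. Thus φ_ξ(x,f) = 1.

It follows that φ_ξ(x,f) ≥ W(x) − 2^{−ℓ} whenever ξ ⊇ T. Now apply (5). □

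We also record a fact in the other direction:

$$T\text{ is an implicant},\quad \xi\supseteq T,\quad \operatorname{dist}(x,T)\le\ell\quad\Longrightarrow\quad\varphi_\xi(x,f)=0. \tag{7}$$

Indeed, let B consist of the features at which x falsifies T. Then x^{B∪R} satisfies T for every set R of free features.

**Lemma S.4.** *For every DNF H and conjunction T,*

$$D(T\wedge\neg H)\le\Pr[\xi\text{ contains no term of }H\mid\xi\supseteq T].$$

*Proof.* Apply Lemma S.3 to H with ℓ ≥ n. By (7), the statistic vanishes whenever ξ contains a term of H. Let ℓ tend to infinity. □

*Proof of Theorem S.1.* Write G(ξ) = E_D φ_ξ(x,f).

Let T be an implicant with ν(T) ≥ λ. For each ξ ⊇ T, statement (7), Markov's inequality and Lemma S.2(iii) give

$$G(\xi)\le\Pr[\operatorname{dist}(x,T)>\ell]\le2^{-\ell}/\lambda\le\tau.$$

Every answer for such a template is at most 2τ, so T is accepted.

Next let T be any conjunction with ν(T) ≥ λ and D(T ∧ ¬f) > 5τ. Lemma S.3 gives E[G | ξ ⊇ T] ≥ 4τ, and hence Pr[G > 3τ | ξ ⊇ T] ≥ τ. So each drawn template forces the rejection of T with probability at least τλ. There are 3ⁿ conjunctions, and 3ⁿe^{−mτλ} ≤ δ. With probability at least 1 − δ, every accepted T therefore has D(T ∧ ¬f) ≤ 5τ.

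Each addition in Step 3 raises the probability that ξ contains a term of H by at least λ. So H has at most 1/λ terms, and D(H ∧ ¬f) ≤ 5τ/λ = ε/2.

Finally, let T be any implicant. If D(T) ≤ γ, there is nothing to prove. Otherwise ν(T) ≥ γ^κ ≥ λ by Lemma S.2(ii), so T is accepted. Lemma S.4 and the stopping rule give D(T ∧ ¬H) < λ/ν(T) ≤ γ. □

## S.2. Proof of Theorem 4.1

The next lemma adapts the orthogonality argument of Blum et al. (1994).

**Lemma S.5.** *Let 𝒞 be an r-mask for D. Consider K ≥ 24 functions g such that the functions (−1)^g are orthonormal under the uniform distribution on 𝒞. A statistical learner of radius r that learns every f_g to error D(𝒞)/4 has cost Q ≥ (K/2)^{1/3}.*

*Proof.* The points of 𝒞 have equal probability. The balls of radius r around them are disjoint and also have equal probability, which is at most 1/|𝒞|.

Fix a statistic φ. Outside these balls, φ(x,f_g) does not depend on g. In the ball around z ∈ 𝒞, it has the form u(x) + v(x)(−1)^{g(z)} with |v(x)| ≤ 1. Hence

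$$\mathbb E_D\,\varphi(x,f_g)=\bar u+\frac1{|\mathcal C|}\sum_{z\in\mathcal C}\psi(z)(-1)^{g(z)},$$

where ū and ψ do not depend on g, and |ψ| ≤ 1. By Bessel's inequality, ū is a valid answer at tolerance 1/Q for all but at most Q² targets.

Consider the oracle that answers ū whenever this is valid. Fix the learner's random bits. All but at most Q³ targets then produce the same transcript and the same hypothesis H.

If H has error at most D(𝒞)/4 for f_g, then (−1)^H has correlation at least 1/2 with (−1)^g on 𝒞. By Bessel's inequality, this holds for at most four targets. Averaging over the random bits gives Q³ + 4 ≥ 2K/3, and so Q³ ≥ K/2. □

We use the Gilbert–Varshamov construction in the following form. In (𝔽₂^b)^k, take a maximal 𝔽₂-linear code whose distinct words differ in more than h of the k symbols. Every word is within h symbols of this code, since otherwise it could be adjoined. The number of cosets is therefore at most the size of a ball of radius h.

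Put k = ⌊(log N)/5⌋. By choosing c small, we may assume that k/r exceeds any required constant.

**Part (a).** Take b = 1 and h = 2r. This gives a code C₀ ⊆ 𝔽₂^k with at most (ek/(2r))^{2r} cosets. With J and n as in (3), let 𝒞 = C₀^J.

This code has distance greater than 2r and at most 2^k cosets. Translations show that it is an r-mask for the uniform distribution, with D(𝒞) ≥ 2^{−k}.

A point lies outside 𝒞 exactly when one of its J blocks lies outside C₀. Each such event is a DNF with at most 2^k terms. So if g depends on k features, f_g has at most (J+1)2^k terms. Thus n, s and 4/D(𝒞) are all at most N.

Let g range over the parities of k features. Two parities agree on 𝒞 only if their sum lies in the dual code, which has at most 2^k elements. Distinct restrictions are distinct characters of 𝒞 and are therefore orthonormal. We obtain

$$K\ge\binom{Jk}{k}2^{-k}\ge(J/2)^k\ge(k/r)^{k/2}.$$

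Lemma S.5 gives Q ≥ N^{Ω(log(log N/r))}.

**Part (b).** Take b = ⌊k/r⌋, q = 2^b and h = r. This gives a code C ⊆ (𝔽₂^b)^k with at most 2^k q^r ≤ 4^k cosets. It is defined by at most 2k linear equations over 𝔽₂.

Use k blocks of q features, each equal to 1 independently with probability 1/q. Encode a word σ by placing a single 1 at position σⱼ of block j, for each j. Let 𝒞 be the set of encodings of words of C.

Its points are at distance at least 2(r+1), and permutations within blocks map any one to any other. So 𝒞 is an r-mask. Moreover,

$$D(\mathcal C)=|C|\,q^{-k}(1-1/q)^{(q-1)k}\ge(4e)^{-k}.$$

The event that some block does not contain exactly one 1 is a DNF with at most kq² terms. On the remaining inputs, any condition of the form

$$\sigma_1\in\Sigma_1,\ \dots,\ \sigma_k\in\Sigma_k \tag{8}$$

is a single term, namely that all features outside the sets Σⱼ are 0. A linear function of σ is a sum of k bits, one determined by each symbol. Each of its level sets is thus a union of at most 2^k conditions (8).

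Consequently, for linear g, the function f_g has at most kq² + (2k+1)2^k terms. Since q ≤ 2^k, the quantities n, s and 4/D(𝒞) are at most N. The linear functions on C give K = |C| ≥ 2^{(b−2)k} orthonormal characters. Lemma S.5 gives Q ≥ N^{Ω(log N/r)}. □

## S.3. Proof of Theorem 4.2

Independent uniform labeled points (z′, g(z′)) of an r-mask suffice to simulate an r-local learner on f_g. To produce an example, draw x ∼ D.

- If x is farther than r from 𝒞, give x to the learner. All labels within distance r of it are 1.
- If x is within r of z ∈ 𝒞, take a fresh labeled point z′. Give the learner the image of x under a D-preserving isometry that maps z to z′. The only label within distance r that can differ from 1 is g(z′), which is known.

The balls have equal probability, so the simulated examples are independent with law D.

**Part (a).** Suppose the learner runs in time (ns/ε)^a. Take d = a(r+3) + r + 1, and let k and P be given by the assumption. Constants below may depend on k and r.

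Identify the q seed indices with elements of 𝔽₂^b, where 2^b < 2q. The construction of Section S.2 with h = r gives a code with O(q^r) cosets. Choose the coset containing the most k-tuples of distinct seed indices. Let 𝒞 consist of the encodings of those tuples, in k blocks of q features with bias 1/q. All of this takes time polynomial in q.

The set 𝒞 is an r-mask. It encodes an Ω(q^{−r}) fraction of the tuples, and D(𝒞) = Ω(q^{−r}).

Let g(σ) = P(u_{σ₁},…,u_{σ_k}). Its positive set is a union of at most 2^k conditions (8). Repeated indices are detected by O(q) terms, violated code equations by O(log q) terms, and malformed blocks by O(q²) terms. So f_g has s = O(q²) terms on n = kq features.

Run the simulated learner with ε = D(𝒞)/1000, stopping it at its time bound O(q^{a(r+3)}). With probability 1 − o(1), the q^d given tuples include Ω(q^{a(r+3)+1}) whose encodings lie in 𝒞. These suffice for the simulation and for ten further test points. Accept if the hypothesis labels all ten correctly.

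For generator labels, the acceptance probability is at least (2/3)(0.99) − o(1). For random labels, it is at most 2^{−10}. This contradicts the assumption.

**Part (b).** Let g depend on k of the n features, and use the code 𝒞 from the proof of Theorem 4.1(a). Each of its at most 2^k cosets is an r-mask, and the corresponding f_g has at most (J+1)2^k terms.

Labeled points of a coset are obtained by rejection sampling. Nearest points of a coset are found block by block. Each operation takes expected time 2^{O(k)}.

Run the learner on each coset with ε = 2^{−2k}/16. Repeat O(k) times and validate on fresh examples. With high probability, this yields hypotheses of error at most 2ε for all cosets. Using each hypothesis on its own coset gives a model M that differs from g with probability at most 2^{−k}/8.

Flipping a relevant feature changes g with probability at least 2^{1−k}, so it changes M with probability at least (7/4)2^{−k}. Flipping an irrelevant feature changes M with probability at most (1/4)2^{−k}. As in RFEST, single-flip tests on M now separate the two cases, using 2^{O(k)} evaluations. □
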